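# Sample Complexity of Semi-Supervised Permutation Learning for Every Mixture, up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unlabeled data reveal the $K$ components of a mixture model, semi-supervised learning (SSL) reduces to matching classes with components. We determine how many labeled samples this takes for every mixture, up to a factor of two in the number of samples and a universal constant in the error. No separation, gap, tail or parametric assumption is made. The results cover exact recovery, partial recovery under every metric loss, and disagreement with the Bayes classifier at each test point. They follow from a comparison principle for arbitrary distributions: decoding each class in isolation from two observations is as accurate, up to a universal constant, as decoding all classes jointly from one observation each. In particular, a greedy rule with $2n$ labels fails at most 19 times as often as the maximum likelihood permutation with $n$ labels. The factor of two cannot be reduced. We also bound the cost of using a misspecified mixture.

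## 1 Introduction

Labels are expensive and unlabeled observations are cheap. A basic task for the theory of SSL is therefore to say how many labels are still needed once the distribution of $X$ is known. Mixture models give this question a precise form. Suppose that the unlabeled data identify a decomposition of the marginal density,
$$F(x)=\sum_{b=1}^K\lambda_bf_b(x),\tag{1}$$
with one component for each of $K$ classes. The labels must then determine which class goes with which component.

Castelli and Cover (1995) showed that for $K=2$ the error decays exponentially in the number of labels. Dan et al. (2018) formulated the multiclass, nonparametric problem. They proved upper bounds for the maximum likelihood estimator (MLE) and for majority vote, of order $K\log K$ under gap conditions, and they proposed a greedy heuristic. Their work suggests three questions.

(a) *How many labels does a given mixture need?* Gap conditions give sufficient sample sizes, but no matching lower bound for the mixture at hand.

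(b) *What happens before exact recovery is possible?* With many classes, some will be rare or nearly indistinguishable, and we want the error of the best approximate answer.

(c) *How much is gained by solving for the permutation jointly?* Every class carries information about every other class by elimination, and eliminations can propagate along long chains.

We show that the answer to (c) is at most a factor of two in the number of labels, whatever the mixture. This also answers (a) and (b), because the optimal error for a class considered in isolation is an explicit integral.

Lower bounds for matching have mostly been proved model by model. They are known for Gaussian features under worst-case separation (Collier and Dalalyan, 2016), independent edge weights (Ding et al., 2021), and geometric models (Kunisky and Niles-Weed, 2022; Schwengber and Oliveira, 2024). Two earlier results anticipate the factor of two for exact recovery. In Gaussian planted matching, Dai et al. (2023) obtain the signal strengths $2\log K$ for the MLE and $4\log K$ for row-wise maximization. On finite alphabets, Shahi et al. (2018) give an asymptotic criterion in terms of pairwise Bhattacharyya coefficients. Those coefficients do not determine the sample complexity of partial recovery (Example 2).

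Question (c) also arises in compound decision theory, as the comparison between separable and permutation-invariant oracles (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; Liang and Han, 2025). That literature bounds the *difference* of the two risks at equal sample sizes, under overlap or tail conditions. In SSL both risks can be exponentially small, so we need to bound their *ratio*.

**Contributions.** We prove three comparison theorems for arbitrary distributions, covering exact recovery, metric losses and squared loss (Theorems 4.1–4.3). Their constants do not depend on $K$ or on the distributions. We deduce two-sided bounds on the sample complexity and classification error for every mixture, and we quantify the effect of errors in (1). Examples show that the factor of two is sharp and mark the limits of the principle.

## 2 SSL as a matching problem

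**Mixtures and assignments.** Write $\nu_b=\lambda_bf_b$ and let $\Lambda$ denote the mixture (1). The densities $f_b$ are arbitrary. An unknown permutation $\pi$ of $[K]$ assigns component $\pi(k)$ to class $k$, so $(X,Y)$ has density $\nu_{\pi(k)}(x)$ at $(x,k)$. Let $D_b$ be the set of $x$ at which $b$ maximizes $\nu_b(x)$, with ties broken by index. The Bayes classifier $g_\pi$ equals $\pi^{-1}(b)$ on $D_b$.

Until Section 4.5, $\Lambda$ is known and correct. Lower bounds are proved for uniformly random $\pi$, and so they also hold in the worst case over $\pi$.

**Labeled samples.** The number of labeled samples is Poisson with mean $n$. The points with label $k$ then form a Poisson process $S_k$ with intensity $n\nu_{\pi(k)}$, and these processes are independent given $\pi$. The law $P_b^n$ of a process with intensity $n\nu_b$ has density
$$p_b(S)\propto e^{-n\lambda_b}\prod_{x\in S}\nu_b(x),\tag{2}$$
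where the omitted factor does not depend on $b$. By superposition and random splitting, one draw from $P_b^{2n}$ is equivalent to two independent draws from $P_b^n$. Fixed sample sizes are discussed in Section 4.3.

**The general problem.** Let $P_1,\dots,P_K$ be any probability measures on a common space, with densities $p_1,\dots,p_K$ relative to a $\sigma$-finite measure $ds$. We observe independent $S_k\sim P_{\pi(k)}$ for $k\in[K]$.

A *joint rule* $T=(T_1,\dots,T_K)$ is any function of all the observations, possibly randomized. Its risk under a loss $\ell$ is $\sum_k\mathbb E\,\ell(T_k,\pi(k))$. A *separable rule* has the form $T_k=U(S_k)$. Its risk is $\sum_a\mathbb E_{P_a}\ell(U,a)$ for every $\pi$.

## 3 Three estimators

**Maximum likelihood.** The MLE maximizes $\prod_kp_{\sigma(k)}(S_k)$ over permutations $\sigma$. Under the uniform prior it has the smallest probability of missing $\pi$ among all rules. We denote this probability by $\varepsilon$.

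**The greedy rule.** This rule assigns class $k$ to $\arg\max_bp_b(S_k)$ and ignores collisions. Its expected number of wrongly assigned classes,
$$G=K-\int\max_ap_a(s)\,ds,$$
is the smallest among separable rules, including randomized ones. For equal weights $\lambda_b$, it is the greedy heuristic of Dan et al. (2018). For unequal weights it differs by the factor $e^{-n\lambda_b}$ in (2).

More generally, attach to each component a point $\theta_a$ in a pseudometric space $(\mathcal A,d)$, and let $q>0$. The best separable choice of a component under the loss $d^q$ has risk
$$V=\int\min_b\sum_ap_a(s)\,d(\theta_b,\theta_a)^q\,ds.$$

**The soft rule.** Put $\gamma_b(s)=p_b(s)/\sum_ap_a(s)$, taking $\gamma_b=1/K$ if the denominator vanishes. When the $\theta_a$ lie in a Hilbert space, the best separable rule under squared loss is $\sum_b\gamma_b\theta_b$. Its risk is
$$M=\sum_a\mathbb E_{P_a}\Big\|\sum_b\gamma_b(S)\theta_b-\theta_a\Big\|^2.$$
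The associated *soft classifier* is $\hat g(x)=\arg\max_k\gamma_b(S_k)$ for $x\in D_b$.

We write $G_2,V_2,M_2$ for the same quantities computed from $P_a\otimes P_a$, that is, with two observations per class. In SSL we display the sample size, so that $G=G(n)$ and $G_2=G(2n)$, and likewise for $V$ and $M$.

## 4 Statistical results

Theorems 4.1–4.3 hold for every $K\ge2$ and all $P_1,\dots,P_K$. In each of them the upper bound holds because a separable rule is a joint rule. The content is the lower bound.

### 4.1 Exact recovery

**Theorem 4.1.** *The failure probability of the MLE satisfies*
$$\frac{G_2}{18+G_2}\le\varepsilon\le G.$$
*In particular, the greedy rule with two observations per class misses $\pi$ with probability at most $19\varepsilon$.*

The lower bound is informative at both extremes. It controls arbitrarily small failure probabilities, and it shows that every estimator fails with probability tending to one when $G_2\to\infty$.

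### 4.2 Partial recovery

Our main result compares the whole distribution of the errors.

**Theorem 4.2.** *Let $\theta_1,\dots,\theta_K$ be points of a pseudometric space $(\mathcal A,d)$, and let $T$ be any joint rule with $T_k\in\mathcal A$. There is a function $U(s,t)\in[K]$ such that, for all $r\ge0$,*
$$\sum_a(P_a\otimes P_a)\big(d(\theta_U,\theta_a)>2r\big)\le16\sum_k\mathbb P\big(d(T_k,\theta_{\pi(k)})>r\big).$$
*Consequently, for every $q>0$,*
$$\frac{V_2}{16\cdot2^q}\le\inf_T\sum_k\mathbb E\,d(T_k,\theta_{\pi(k)})^q\le V.$$

The discrete metric gives the number of wrongly assigned classes. Taking $\theta_a=\nu_a\in L^1$ gives the $L^1$ error in estimating the joint density of $(X,Y)$. For squared loss the constant is better.

**Theorem 4.3.** *For any points $\theta_1,\dots,\theta_K$ of a real Hilbert space,*
$$\frac{M_2}3\le\inf_T\sum_k\mathbb E\|T_k-\theta_{\pi(k)}\|^2\le M.$$

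With $\theta_a=\nu_a/F\in L^2(F)$, the middle term is the optimal excess Brier score for estimating $\mathbb P(Y\mid X)$.

**Compound decisions.** Let $R_{\rm S}$ and $R_{\rm PI}$ be the risks of the separable and permutation-invariant oracles for estimating a fixed list of means $\theta$ from observations $\mathcal N(\theta_a,\sigma^2I)$. These are the right and middle terms of Theorem 4.3. Hence
$$\tfrac13R_{\rm S}(\theta,\sigma^2/2)\le R_{\rm PI}(\theta,\sigma^2)\le R_{\rm S}(\theta,\sigma^2)$$
in every dimension, with no condition on $\theta$.

**Why two observations suffice.** Suppose that we must decide whether a class has component $a$ or component $b$. In the first case the other classes include one draw from $P_b$, and in the second they include one draw from $P_a$. Nothing else changes. For this pair, the other $K-1$ classes therefore supply at most one extra observation, drawn from the *opposite* hypothesis.

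Bessel's inequality lets us add this constraint over all pairs without losing a factor that depends on $K$ (Lemma B.2). A positive-definiteness argument replaces the opposite observation by a second observation of the class itself (Lemma B.1). The proofs then assemble the pairwise bounds into a single estimator.

### 4.3 Sample complexity

For a given criterion, let $n^*(\delta)$ be the infimum of the $n$ at which the optimal joint risk is at most $\delta$. Let $N_G(\delta)=\inf\{n:G(n)\le\delta\}$, and define $N_V$ and $N_M$ in the same way. Inverting the three theorems gives the following.

**Corollary 4.4.** *For every mixture $\Lambda$ and every $\delta>0$ (with $\delta<1$ in the first line),*
$$\begin{aligned}
\text{(exact recovery)}&&\tfrac12N_G\big(18\delta/(1-\delta)\big)&\le n^*(\delta)\le N_G(\delta),\\
\text{(loss }d^q)&&\tfrac12N_V(16\cdot2^q\delta)&\le n^*(\delta)\le N_V(\delta),\\
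\text{(squared loss)}&&\tfrac12N_M(3\delta)&\le n^*(\delta)\le N_M(\delta).
\end{aligned}$$

**Coupon collecting.** For equal weights,
$$(K-1)e^{-n/K}\le G(n)\le\sum_{a<b}\exp\Big(-\frac n{2K}\big\|\sqrt{f_a}-\sqrt{f_b}\big\|_2^2\Big).$$
The left side is the contribution of the empty sample. The right side follows from $\sum_ap_a-\max_ap_a\le\sum_{a<b}\sqrt{p_ap_b}$. The coupon collector rate $\Theta(K\log K)$ is thus the special case of components at Hellinger distances bounded away from zero.

**Fixed sample sizes.** Given exactly $n$ samples, draw $N\sim\mathrm{Poisson}(n)$ conditioned on $N\le n$, and keep the first $N$. The conditioning event has probability at least $1/2$, so the upper bounds at most double.

Conversely, for $0<\eta\le1$, a Poisson sample of mean $(1+\eta)n$ has at least $n$ points except with probability $e^{-\eta^2n/4}$. The lower bounds therefore hold with $(1+\eta)n$ in place of $n$, after subtracting this probability times the risk of a fixed guess. Designs with the same fixed number of examples in each class are covered directly by Theorems 4.1–4.3.

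### 4.4 Classification error

Define $m_b(n)=\mathbb E_{P_b^n}[1-\gamma_b(S)]$. Also let
$$\alpha_b=\int_{D_b}\nu_b,\qquad\kappa_b=\int_{D_b}\big(\nu_b-\max_{a\ne b}\nu_a\big),$$
and write $\mathcal E(g)=\mathbb P(g(X)\ne Y)-\mathbb P(g_\pi(X)\ne Y)$ for the excess risk, averaged over the training data.

**Theorem 4.5 (Classification error).** *Let $g$ be any classifier learned from $\Lambda$ and $n$ labels, and let $\hat g$ be the soft classifier with $n$ labels. For every $b$ and every $x\in D_b$,*
$$\mathbb P\big(g(x)\ne g_\pi(x)\big)\ge\tfrac16m_b(2n),\qquad\mathbb P\big(\hat g(x)\ne g_\pi(x)\big)\le2m_b(n).$$
*Moreover, $\mathcal E(g)\ge\frac16\sum_b\kappa_bm_b(2n)$ and $\mathcal E(\hat g)\le2\sum_b\alpha_bm_b(n)$.*

Thus the soft classifier with $2n$ labels disagrees with the Bayes classifier at most 12 times as often as any classifier with $n$ labels, at every test point. For the excess risk the factor is $12/\kappa$, provided that the average margins satisfy $\kappa_b\ge\kappa\alpha_b$. Example 4 shows that this last comparison can fail without a margin.

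### 4.5 Misspecified mixtures

Now let the labeled data come from a mixture $\Lambda^*$, while the rules are computed from a mixture $\Lambda$ learned from independent unlabeled data. Starred quantities refer to $\Lambda^*$. Fix a common indexing of the two sets of components, and put
$$\rho=\sum_b\|\nu_b-\nu_b^*\|_1,\qquad h^2=\sum_b\big\|\sqrt{\nu_b}-\sqrt{\nu_b^*}\big\|_2^2\le\rho.$$
The lower bounds above still apply with starred quantities, since they allow the learner to know $\Lambda^*$.

**Theorem 4.6.**

*(i) Suppose that the loss takes values in $[0,B]$, and let $R^*$ be the optimal separable risk for $\Lambda^*$. An optimal separable rule for $\Lambda$ has risk at most $2R^*+8Bnh^2$ under $\Lambda^*$. In particular, the greedy rule with $2n$ labels misses $\pi$ with probability at most $37\varepsilon^*(n)+16nh^2$.*

*(ii) The soft classifier computed from $\Lambda$ satisfies*
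$$\mathcal E(\hat g)\le4\sum_b\lambda_b^*m_b^*(n)+\rho+32\,nh^2\max_b\lambda_b^*.$$

The classification bound of Dan et al. (2018) also passes through $\rho$, but it assumes that the permutation has been recovered exactly. Part (ii) does not require this. For balanced classes, its last term is of order $h^2$ times the number of labels per class.

## 5 Algorithms

Given $N$ labeled points, form the $K\times K$ table
$$L(k,b)=-n\lambda_b+\sum_{x\in S_k}\log\nu_b(x).$$
The greedy rule takes the maximum of each row. The soft classifier applies a softmax to each row and then takes the maximum of each column. Both use $O(NK+K^2)$ operations and density evaluations. By comparison, the MLE solves an assignment problem, and the optimal joint rules for partial recovery involve ratios of permanents.

Each of $G(n)$, $V(n)$, $M(n)$ and $m_b(n)$ is a sum of expectations over the sample of a single class. The bounds in Corollary 4.4 can therefore be evaluated by simulation from $\Lambda$, before any labels are collected.

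## 6 Examples

**Example 1: The factor of two is sharp.** Let $\lambda_b=1/K$, and let $f_b$ be uniform on $\{x\in\{\pm1\}^K:x_b=1\}$. Take $n=cK\log K$ with $K\to\infty$.

A class has $N\sim\mathrm{Poisson}(c\log K)$ points. Given $N$, each wrong component independently ties with the true one with probability $2^{-N}$, and otherwise has likelihood zero. Hence
$$\frac K4\,\mathbb E\min\{1,(K-1)2^{-N}\}\le G(n)\le K^2\,\mathbb E2^{-N}=K^{2-c/2}.$$
We also have
$$\mathbb E\big[2^{-N}1(N\ge\log_2K)\big]=K^{-c/2}\,\mathbb P\big(\mathrm{Poisson}(\tfrac c2\log K)\ge\log_2K\big),$$
and the last probability tends to one for $c\ge3$. Since $G$ is nonincreasing in $n$, it tends to infinity for $c<4$ and to zero for $c>4$. The greedy rule fails with probability between $1-e^{-G}$ and $G$, so its threshold is $4K\log K$.

By Theorem 4.1, the MLE fails with probability tending to one for $c<2$. A permutation that differs from $\pi$ in $j$ places ties or beats it with probability at most $K^{-cj/2}$, by the Bhattacharyya bound. There are at most $K^j$ such permutations, so the MLE succeeds for $c>2$. Its threshold is $2K\log K$.

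**Example 2: Hellinger distances do not determine partial recovery.** Let $\lambda_b=1/K$, and let $f_b$ be uniform on $\{0,b\}$. All pairwise Hellinger distances equal those of Example 1. Here $G(n)=(K-1)e^{-n/(2K)}$, so $5K$ labels assign 90% of the classes correctly on average.

In Example 1, the labeled data carry at most $n\log2$ nats about $\pi$. Fano's inequality then shows that the expected fraction of errors is at least $1-O((1+n/K)/\log K)$. The same accuracy requires $\Omega(K\log K)$ labels there.

**Example 3: The term $nh^2$ is needed.** Add $K$ extra points to the cube of Example 1. Under $\Lambda^*$, move a fraction $\eta$ of component $b$ to extra point $\sigma(b)$, for an unknown permutation $\sigma$. Under $\Lambda$, spread that fraction evenly over the extra points. The two mixtures have the same marginal density, and $h^2\le2\eta$.

Fix $C$ and $\eta$, and take $n=CK/\eta$. Then $G^*(n)\le Ke^{-C}$ and $nh^2\le2CK$. For uniformly random $\sigma$, the observations at the extra points are independent of $\pi$ and of the other observations. By Example 2, any rule that does not know $\sigma$ makes $(1-o(1))K$ errors on average. Taking $C$ large and then $\eta$ small shows that $nh^2$ in Theorem 4.6(i) cannot be replaced by a constant multiple of $Kh^2$, for any estimator.

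**Example 4: Excess risk without a margin.** Fix $C\ge1$, take $L,L'>0$, and put $\beta=e^{-CL}$. On three points $x,y,z$, define
$$n\nu_1=\delta_x,\qquad n\nu_2=L\delta_y,\qquad n\nu_3=(1-\beta)\delta_x+L\delta_y+L'\delta_z,$$
where $n$ is the total mass. Refer to classes by their components.

A joint rule identifies class 3 when it sees $z$, and predicts it at $y$ and $z$. At $x$ it predicts class 1, by elimination, if class 2 has been observed. Otherwise it predicts class 3. With $n$ labels, this gives $n\mathcal E\le\beta e^{-L}+ne^{-L'}$.

Now give $Cn$ labels to any classifier that predicts at $x$ by maximizing a score $\psi(S_k)$ over $k$, with ties broken uniformly. Let $u$ be the probability that an empty sample outranks the sample of class 3.

- If $u\le1/2$, class 1 is empty and loses with probability at least $e^{-C}/2$. This costs at least $\beta/n$.
- If $u>1/2$, classes 1 and 2 are both empty and class 2 wins with probability at least $e^{-C}\beta/4$. This costs $1/n$.

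In both cases $n\mathcal E\ge e^{-C}\beta/4$. The ratio to the joint risk is unbounded as $L'\to\infty$ and then $L\to\infty$.

## Appendix A: Proofs

Throughout, $w_a=w_a(s,t)=p_a(s)p_a(t)$ and $H(u,v)=uv/(u+v)$, with $H(0,0)=0$. Note that $\min(u,v)\le2H(u,v)$. At each $(s,t)$ we order the components by $w_a$, breaking ties by index, and write $b\succ a$ when $b$ ranks higher. We write $Q\varphi$ for $\int\varphi\,dQ$.

### A.1 Proof of Theorem 4.1

We first fix a convenient way to break ties. Enlarge each observation to $(S_k,\xi_k)$, where the $\xi_k$ are independent and uniform on $[0,1]^K$. Among maximizers of the likelihood, choose the $\sigma$ that maximizes $\sum_k\xi_k(\sigma(k))$. We keep the notation $S_k,P_a,p_a$ for the enlarged observations. This changes neither $\varepsilon$ nor $G_2$.

The resulting MLE is equivariant under relabeling of the classes, so it succeeds with the same probability $p=1-\varepsilon>0$ for every $\pi$. Take $\pi$ to be the identity, and let $\Phi$ be the indicator of success. Define
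$$\Phi_a(s)=\mathbb E[\Phi\mid S_a=s]-p,\qquad\Phi_{ab}(s,t)=\mathbb E[\Phi\mid S_a=s,S_b=t]-p-\Phi_a(s)-\Phi_b(t).$$
These are orthogonal components of $\Phi$ in the decomposition of Hoeffding (1948), so
$$\sum_a\mathbb E\Phi_a^2+\sum_{a<b}\mathbb E\Phi_{ab}^2\le\operatorname{Var}\Phi=p\varepsilon.\tag{3}$$
Let $A_a=\{s:\Phi_a(s)\ge-p/3\}$ and $A_{ab}=A_a\cap A_b$. By Chebyshev's inequality,
$$P_a(A_a^c)\le9\,\mathbb E\Phi_a^2/p^2.\tag{4}$$

Let $W_{ab}$ be the set of $(s,t)$ on which exchanging the components of classes $a$ and $b$ improves the objective. That is, $p_b(s)p_a(t)>p_a(s)p_b(t)$, or the two products are equal and the tie-breaker prefers the exchange. For almost every $(s,t)$, exactly one of $(s,t)$ and $(t,s)$ belongs to $W_{ab}$. Therefore
$$\mathbb P\big((S_a,S_b)\in W_{ab}\cap A_{ab}^2\big)=\frac12\iint_{A_{ab}^2}\min\{p_a(s)p_b(t),p_b(s)p_a(t)\}\ge\frac12\iint_{A_{ab}^2}\min(w_a,w_b),$$
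where the inequality is Lemma B.1. On this event $\Phi=0$ almost surely, so $\Phi_{ab}=-p-\Phi_a-\Phi_b\le-p/3$. It follows that
$$\iint_{A_{ab}^2}\min(w_a,w_b)\le18\,\mathbb E\Phi_{ab}^2/p^2.\tag{5}$$

Given two observations $(s,t)$, output the highest-ranked $b$ for which $s,t\in A_b$, or any index if there is none. If the true component $a$ is missed, then either an observation lies outside $A_a$, or $(s,t)\in A_{ab}^2$ for some $b\succ a$. Since the greedy rule is optimal among separable rules, (3)–(5) give
$$G_2\le2\sum_aP_a(A_a^c)+\sum_{a<b}\iint_{A_{ab}^2}\min(w_a,w_b)\le\frac{18\varepsilon}{1-\varepsilon}.$$
This is the lower bound. The remaining claims follow from the union bound and $\min\{1,18\varepsilon/(1-\varepsilon)\}\le19\varepsilon$. ∎

### A.2 Proof of Theorem 4.2

Let $Q_a^s$ be the kernels of Lemma B.2, and set $\tau_a(s,r)=Q_a^s\big(d(\cdot,\theta_a)>r\big)$. Then
$$N(r):=\sum_k\mathbb P\big(d(T_k,\theta_{\pi(k)})>r\big)=\sum_a\int p_a(s)\tau_a(s,r)\,ds.$$
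Define $r_a(s)=\min\{r\ge0:\tau_a(s,r)\le1/4\}$. The minimum exists because $\tau_a(s,\cdot)$ is right-continuous and decreases to zero.

*Construction.* We use a selection criterion modelled on the estimators of Birgé (2006). Given $(s,t)$, let $R_a=\max\{r_a(s),r_a(t)\}$. Call $a$ *$r$-acceptable* if $R_a\le r$ and
$$d(\theta_a,\theta_b)\le r+\max(r,R_b)\quad\text{for every }b\succ a.$$
For each $a$, the values of $r$ with this property form a nonempty closed half-line. Let $U$ be the first index whose half-line is largest. This defines a measurable function of $(s,t)$ that does not depend on $r$.

If $a$ is $r$-acceptable, then so is $U$. If they are distinct, one ranks above the other, and both $R_a$ and $R_U$ are at most $r$. Hence $d(\theta_U,\theta_a)\le2r$. It remains to bound the total probability that the true component is not $r$-acceptable.

*The first condition.* Since $r_a(s)>r$ implies $\tau_a(s,r)>1/4$, Markov's inequality gives
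$$\sum_a(P_a\otimes P_a)(R_a>r)\le8N(r).\tag{6}$$

*The second condition.* Put $\bar r_a(s)=\max\{r,r_a(s)\}$, and define
$$\varphi_a^s=1\big(d(\cdot,\theta_a)>\bar r_a(s)\big),\qquad E_{ab}=\{s:d(\theta_a,\theta_b)>\bar r_a(s)+\bar r_b(s)\}.$$
Under $Q_a^s$, the function $\varphi_a^s$ has mean at most $1/4$ and variance at most $\tau_a(s,r)$. For $s\in E_{ab}$, the triangle inequality gives $\varphi_a^s+\varphi_b^s\ge1$ everywhere on $\mathcal A$. Condition (10) of Lemma B.2 therefore holds with $\delta_{ab}=\frac121_{E_{ab}}$, and
$$\sum_{a<b}\iint_{E_{ab}^2}\min(w_a,w_b)\le2\sum_{a<b}\iint_{E_{ab}^2}H(w_a,w_b)\le8N(r).\tag{7}$$

If $R_a\le r$ but $a$ is not $r$-acceptable, then $s,t\in E_{ab}$ for some $b\succ a$. The sum over $a$ of the $(P_a\otimes P_a)$-probabilities of these events is at most the left side of (7). Adding (6) proves the tail bound. Integrating it against $qr^{q-1}\,dr$ gives the lower bound for $d^q$. ∎

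### A.3 Proof of Theorem 4.3

Projecting each $T_k$ onto the convex hull of the $\theta_a$ does not increase the loss. Both risks are then sums over finitely many orthonormal coordinates. We may therefore assume that the $\theta_a$ are real and that $T$ is bounded.

Let $\mu_a(s)$ and $v_a(s)$ be the mean and variance of $Q_a^s$. By Lemma B.2, the risk of $T$ is $A+B$, where
$$A=\sum_a\int p_a(\mu_a-\theta_a)^2,\qquad B=\sum_a\int p_av_a.$$
Apply the lemma with each $\varphi_a^s$ equal to the identity and $\delta_{ab}=|\mu_a-\mu_b|$. Writing $\Delta_{ab}=\min\{\delta_{ab}(s),\delta_{ab}(t)\}$, we obtain
$$\sum_{a<b}\iint H(w_a,w_b)\Delta_{ab}^2\le B.\tag{8}$$
Let $e_a=\max\{|\mu_a(s)-\theta_a|,|\mu_a(t)-\theta_a|\}$. Then
$$\sum_a\iint w_ae_a^2\le2A,\qquad|\theta_a-\theta_b|\le e_a+e_b+\Delta_{ab}.\tag{9}$$

Fix $(s,t)$, and let $v=\min_u\sum_aw_a(u-\theta_a)^2$, so that $M_2=\iint v$. Suppose that $v>0$. Let $u$ be the minimizer, and put $l_a=|\theta_a-u|$. Since $u$ is the weighted mean,
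$$J:=\sum_{\theta_a<u}w_al_a=\sum_{\theta_b>u}w_bl_b>0.$$
For pairs with $\theta_a<u<\theta_b$, set $j_{ab}=w_al_aw_bl_b/J$. All sums involving $j_{ab}$ run over these pairs. The row and column sums of $(j_{ab})$ are $w_al_a$ and $w_bl_b$, so
$$v=\sum j_{ab}(l_a+l_b).$$
Since $w_al_a\le J$ and $w_bl_b\le J$, we have $(w_a+w_b)l_al_b\le J(l_a+l_b)$. Equivalently,
$$j_{ab}\le H(w_a,w_b)(l_a+l_b).$$
Now $l_a+l_b=|\theta_a-\theta_b|$. By (9), the last two displays and Cauchy–Schwarz,
$$v\le\sum_aw_al_ae_a+\sum j_{ab}\Delta_{ab}\le\sqrt v\Big(\sum_aw_ae_a^2\Big)^{1/2}+\sqrt v\Big(\sum_{a<b}H(w_a,w_b)\Delta_{ab}^2\Big)^{1/2}.$$
Divide by $\sqrt v$; the resulting bound also holds when $v=0$. Taking $L^2$ norms in $(s,t)$ and using (8) and (9) gives
$$\sqrt{M_2}\le\sqrt{2A}+\sqrt B\le\sqrt{3(A+B)}.\qquad∎$$

### A.4 Proof of Theorem 4.5

Fix $x\in D_b$ and take $\theta_a=1(a=b)$. Then $M(n)=\int p_b(1-\gamma_b)=m_b(n)$. The joint rule $T_k=1(g(x)=k)$ has total squared loss $2\cdot1(g(x)\ne g_\pi(x))$, so the lower bound follows from Theorem 4.3.

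If $\hat g(x)\ne k_0:=\pi^{-1}(b)$, then $\gamma_b(S_k)\ge\gamma_b(S_{k_0})$ for some $k\ne k_0$. The total squared loss of the soft rule is then at least
$$\gamma_b(S_k)^2+\big(1-\gamma_b(S_{k_0})\big)^2\ge\tfrac12.$$
Markov's inequality gives the upper bound.

Finally, a disagreement at $x\in D_b$ contributes between $\nu_b(x)-\max_{a\ne b}\nu_a(x)$ and $\nu_b(x)$ to the excess risk. Integrate over $x$. ∎

### A.5 Proof of Theorem 4.6

(i) The formula for the Hellinger affinity of Poisson processes gives
$$\sum_a\int\big(\sqrt{p_a}-\sqrt{p_a^*}\big)^2=\sum_a2\Big(1-e^{-n\|\sqrt{\nu_a}-\sqrt{\nu_a^*}\|_2^2/2}\Big)\le nh^2.$$
By the triangle inequality in $L^2$, the square root of the risk of any separable rule changes by at most $\sqrt{Bn}\,h$ between $\Lambda$ and $\Lambda^*$.

Apply this to the optimal rule for $\Lambda$ and to an arbitrary separable competitor. The former has risk at most
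$$\big(\sqrt{R^*}+2\sqrt{Bn}\,h\big)^2\le2R^*+8Bnh^2$$
under $\Lambda^*$. For the greedy rule, combine this with Theorem 4.1 and $\min\{1,36\varepsilon/(1-\varepsilon)\}\le37\varepsilon$.

(ii) On the region $D_b$ of $\Lambda$, we have $\max_a\nu_a^*-\nu_b^*\le\sum_a|\nu_a-\nu_a^*|$. Hence
$$\mathcal E(\hat g)\le\rho+\sum_b\lambda_b^*\,\mathbb P\Big(\arg\max_k\gamma_b(S_k)\ne\pi^{-1}(b)\Big).$$
Let $\theta_a$ be $\sqrt{\lambda_a^*}$ times the $a$th standard basis vector of $\mathbb R^K$. As in Section A.4, the last sum is at most twice the risk of the soft rule for these targets. Apply (i) with actions in their convex hull, $B=2\max_b\lambda_b^*$ and $R^*=\sum_b\lambda_b^*m_b^*(n)$. ∎

## Appendix B: Additional lemmas

### B.1 Replacing an exchange by a repetition

**Lemma B.1.** *Let $p,q$ be probability densities, let $\delta\ge0$ be bounded and measurable, and let $\Psi$ be either $\min$ or $H$. Then*
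$$\begin{aligned}
\iint\Psi\big(p(s)p(t),q(s)q(t)\big)\delta(s)\delta(t)
&\le\iint\Psi\big(p(s)q(t),q(s)p(t)\big)\delta(s)\delta(t)\\
&\le\iint\Psi\big(p(s)q(t),q(s)p(t)\big)\delta(s)^2.
\end{aligned}$$

*Proof.* All integrands vanish unless both $s$ and $t$ lie in $\{pq>0\}$, so restrict to that set. For $u,v>0$,
$$\Psi(u,v)=\sqrt{uv}\;\psi\big(\tfrac12\log(u/v)\big),$$
where $\psi(y)=e^{-|y|}$ or $\psi(y)=1/(2\cosh y)$. It is classical that in both cases $\psi(y)=\int e^{i\omega y}k(\omega)\,d\omega$ for an integrable $k\ge0$. In the first case $k$ is the Cauchy density, and in the second it is a scaled hyperbolic secant.

Put $L=\frac12\log(p/q)$ and $z(\omega)=\int\delta\sqrt{pq}\,e^{i\omega L}$. The argument of $\psi$ is $L(s)+L(t)$ in the first integral and $L(s)-L(t)$ in the second. By Fubini's theorem these integrals equal $\int z^2k$ and $\int|z|^2k$, which proves the first inequality. The second follows from $2\delta(s)\delta(t)\le\delta(s)^2+\delta(t)^2$ and the symmetry of the kernel in $(s,t)$. ∎

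### B.2 A variance bound for joint rules

**Lemma B.2.** *For every joint rule $T$ there are probability kernels $Q_a^s$ on its action space with the following properties.*

*(i) For every loss $\ell\ge0$, the risk of $T$ is $\sum_a\int p_a(s)\,Q_a^s\ell(\cdot,a)\,ds$.*

*(ii) Let $\varphi_a^s$ be real functions on the action space and let $\delta_{ab}(s)\ge0$, all uniformly bounded and jointly measurable. Suppose that, for all $s$, all $a<b$ and every probability measure $Q$,*
$$|Q\varphi_a^s-Q_a^s\varphi_a^s|+|Q\varphi_b^s-Q_b^s\varphi_b^s|\ge\delta_{ab}(s).\tag{10}$$
*Then*
$$\sum_{a<b}\iint H(w_a,w_b)\,\delta_{ab}(s)\delta_{ab}(t)\,ds\,dt\le\sum_a\int p_a(s)\operatorname{Var}_{Q_a^s}(\varphi_a^s)\,ds.$$

*Proof.* Given a marked observation $s$ and $K-1$ others, arrange all $K$ in uniformly random order, run $T$, and return its output at the marked position. The law of this output is symmetric in the unmarked observations. Let $Q_a^s$ be this law when they are independent variables $Z_c\sim P_c$, one for each $c\ne a$. Since $\pi$ is uniform, $Q_a^s$ is the conditional law of $T_{\pi^{-1}(a)}$ given $S_{\pi^{-1}(a)}=s$. This proves (i).

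For $a\ne b$, let $Q_{ab}^{s,t}$ be the law of the output when the unmarked observations are $t$ and independent $Z_c\sim P_c$ for $c\notin\{a,b\}$. By symmetry, this one measure is both the conditional law under $Q_a^s$ given $Z_b=t$ and the conditional law under $Q_b^s$ given $Z_a=t$.

Fix $s$, and put $y_{ab}(t)=Q_{ab}^{s,t}\varphi_a^s-Q_a^s\varphi_a^s$. For $b\ne a$, the variable $y_{ab}(Z_b)$ is the projection of $\varphi_a^s$ onto the centered functions of $Z_b$. These subspaces are orthogonal by independence, so Bessel's inequality gives
$$\sum_{b\ne a}\int p_b(t)\,y_{ab}(t)^2\,dt\le\operatorname{Var}_{Q_a^s}(\varphi_a^s).$$
Multiply by $p_a(s)$, sum over $a$, and group the terms $(a,b)$ and $(b,a)$. Condition (10) with $Q=Q_{ab}^{s,t}$ gives $|y_{ab}|+|y_{ba}|\ge\delta_{ab}(s)$. By Cauchy–Schwarz,
$$p_a(s)p_b(t)\,y_{ab}^2+p_b(s)p_a(t)\,y_{ba}^2\ge H\big(p_a(s)p_b(t),\,p_b(s)p_a(t)\big)\,\delta_{ab}(s)^2.$$
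Integrate over $s$ and $t$, and apply Lemma B.1 to each pair. ∎
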